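# A Sharp Threshold for Sampling Bayesian Networks with Zero Probabilities: the $r\Lambda$-Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero probabilities make approximate Bayesian inference **NP**-hard even when a single variable is observed. The *local variance bound* of Dagum and Luby measures hardness when there are no zeros. The *$k$-test* of Yu and van Engelen counts the zeros and ignores the other entries. This paper asks how many zeros a table can afford. Suppose that each table of a binary network has at most $r$ zeros, and that its entries strictly between 0 and 1 are within a ratio $\Lambda$. We prove that estimating the probability of one observation, and sampling from its posterior, are tractable if $r\Lambda\le 2$ and **NP**-hard otherwise. The algorithm works on every graph and for exponentially rare observations, and the class of tables it handles is maximal. We also find the exact worst-case counterpart of the threshold $2^k/k$ of the $k$-test. For $t$ observations it is $k-t$.

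## 1 Introduction

A *Bayesian network* specifies a joint distribution by attaching a *conditional probability table* to each vertex of a directed acyclic graph. Sampling such a network is easy until a variable is observed. After one observation, or *finding*, both exact and approximate inference are **NP**-hard [4, 5].

Dagum and Luby [6] showed that a bounded number of findings is tractable when the *local variance bound* (LVB), a ratio between table entries, is polynomially bounded. A single zero makes this ratio infinite. For networks with zeros, Yu and van Engelen [21] proposed the *$k$-test*. It turns each zero into a clause of width at most $k$ and compares the clause density with $2^k/k$, a value taken from random $k$-SAT. They support the test by experiments, and leave open how to combine it with the LVB.

This suggests a question. *How many zeros per table can be allowed before inference becomes hard, and how does that number depend on the other entries?*

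This paper answers the question for binary networks and one finding. Let $r$ bound the number of zeros in a table, and let $\Lambda$ bound the ratio between its entries that are neither 0 nor 1. For every $k\ge4$, inference is tractable exactly when

$$r\Lambda\le 2,$$

unless $\mathbf{NP}=\mathbf{RP}$. Thus one zero per table is harmless if the other rows lie in $[\frac13,\frac23]$, and no wider symmetric interval will do. Two zeros are harmless if the other rows are fair coins. Three zeros are too many.

Rejection sampling does not reach this threshold. Consider a chain in which each variable is 0 if its parent is 0, and is a fair coin otherwise. It has $r=\Lambda=1$, yet its last variable is 1 with exponentially small probability. We use a particle filter that decides by linear algebra over $\mathbb F_2$ which samples to keep.

Section 2 fixes the notation. Section 3 presents the test and the sampling algorithm. Section 4 states the thresholds and compares them with the $k$-test. Section 5 discusses related work and the cases left open. The hardness proofs are in Appendix A.

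## 2 Background

This section defines the networks and the inference problems.

### 2.1 Bayesian Networks

All variables are binary, and states are added in $\mathbb F_2$. The table of a variable $V$ with $d$ parents is an explicitly listed rational-valued function $p:\{0,1\}^d\to[0,1]$, where $p(u)=\Pr(V=1\mid \text{parents}=u)$. Its *entries* are the numbers $p(u)$ and $1-p(u)$. The *row* $u$ is *deterministic* if $p(u)\in\{0,1\}$ and *fair* if $p(u)=\frac12$. Small tables are written $(p(0),p(1))$ or $(p(00),p(10),p(01),p(11))$.

**Definition 1** *Let $r_V$ be the number of zero entries in the table of $V$, which is also its number of deterministic rows. Let $\Lambda_V$ be the largest ratio between two of its entries in $(0,1)$, or 1 if there are none. A network* passes the $r\Lambda$-test *if $r_V\Lambda_V\le2$ for all $V$.*

The test takes one pass over the tables. The quantity $\Lambda_V$ is the LVB in the form used in [21], with the deterministic rows left out. Every entry of every other row is at least $1/(1+\Lambda_V)$.

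**Definition 2** *The class $\mathcal B(k,r,\Lambda)$ consists of the networks in which roots have no zeros, every other variable has exactly $k-1$ parents, and $r_V\le r$ and $\Lambda_V\le\Lambda$ for all $V$.*

In this class each zero gives a clause of width exactly $k$, and each variable contributes at most $r$ such clauses. We bound the zeros table by table because an average can be lowered by adding irrelevant variables.

### 2.2 Approximate Inference

Let $\mathbf e$ be evidence consisting of at most $t$ findings.

**Definition 3** *Inference on a class of networks is* tractable *if a randomized algorithm, in time polynomial in the input size and $1/\varepsilon$, can*

1. *estimate $\Pr(\mathbf e)$ within a factor $1\pm\varepsilon$ with probability at least $\frac34$, and*
2. *sample within total variation distance $\varepsilon$ of $\Pr(\cdot\mid\mathbf e)$ when $\Pr(\mathbf e)>0$.*

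*It is* hard *if neither estimation within a factor 2 nor sampling within distance $\frac12$ is possible in randomized polynomial time, unless $\mathbf{NP}=\mathbf{RP}$.*

Fix a topological order $V_1,\dots,V_n$. A *run from* $\mathbf x\in\{0,1\}^i$ sets the first $i$ variables to $\mathbf x$ and draws the others from their tables. This makes sense even when $\Pr(\mathbf x)=0$. Let $h_i(\mathbf x)$ be the probability that the run agrees with $\mathbf e$. In particular $h_0=\Pr(\mathbf e)$.

## 3 The $r\Lambda$-Test

This section shows that networks passing the test are tractable. Their tables preserve parity, which makes $h_i$ nearly subadditive, and subadditivity controls the variance of a particle filter.

### 3.1 Parity-Stable Tables

Let $P_J$ be the convex hull of the vectors of even weight in $\{0,1\}^J$. A vector lies in $P_J$ exactly when it lists the means of $J$ random bits whose sum is always 0. We use the following theorem of Jeroslow [10].

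*A vector in $[0,1]^J$ lies in $P_J$ if and only if its $\ell_1$ distance from every odd-weight vector in $\{0,1\}^J$ is at least 1.*

**Definition 4** *A table $p$ is* parity-stable *if $(p(u_1),\dots,p(u_4))\in P_4$ whenever $u_1+u_2+u_3+u_4=0$.*

For example, the deterministic NOT and XOR tables are parity-stable.

**Lemma 1** *A table with $r_V\ge1$ and $r_V\Lambda_V\le2$ is parity-stable.*

**Proof.** Take four rows with sum 0. If two are equal, so are the other two, and we use one random bit for each pair. Suppose that they are distinct. If $r_V=1$, at least three of the four probabilities lie in $[\frac13,\frac23]$. If $r_V=2$, at least two equal $\frac12$. In both cases the distance from every vertex of the cube is at least 1. □

Parity-stability extends to any even number $J$ of rows with sum 0. The case $J=2$ is trivial. For $J\ge4$, replace $u_1,u_2,u_3$ by $u=u_1+u_2+u_3$ and draw bits for the resulting $J-2$ rows by induction. Then draw the bits for $u_1,u_2,u_3$ from their four-row coupling with $u$, conditioned on the bit for $u$.

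### 3.2 Subadditivity

Let $\phi(\mathbf x)$ be the vector over $\mathbb F_2$ of all multilinear monomials of degree at most $t$ in $\mathbf x$, including the constant 1. Its length is at most $D=(n+1)^t$. Call the network with its evidence *$K$-subadditive* if, for all $i$ and all $\mathbf x,\mathbf b_1,\dots,\mathbf b_j\in\{0,1\}^i$,

$$\phi(\mathbf x)=\sum_{l=1}^j\phi(\mathbf b_l)\quad\Longrightarrow\quad h_i(\mathbf x)\le K\sum_{l=1}^j h_i(\mathbf b_l). \tag{1}$$

**Lemma 2** *Suppose that every table is either parity-stable, or zero-free with $\Lambda_V\le\Lambda$. For one finding, (1) holds with $K$ the least odd integer that is at least $\Lambda$.*

**Proof.** Here $\phi(\mathbf x)=(1,\mathbf x)$, so $j$ is odd and $\mathbf x=\sum_l\mathbf b_l$. Start one run from $\mathbf x$ and $K$ runs from each $\mathbf b_l$. The number of runs $J=1+Kj$ is even and at least $1+\Lambda$. Their initial states have sum 0.

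We couple the runs, one variable at a time, so that the sum stays 0. The $J$ rows seen by the next variable have sum 0. If its table is parity-stable, the $J$ probabilities lie in $P_J$. If its table is zero-free, each probability is at distance at least $1/(1+\Lambda)$ from both 0 and 1, so they lie in $P_J$ by Jeroslow's theorem. In either case the next bits can be drawn with sum 0 and with the correct conditional law in every run.

Let the finding be $Y=y$, and suppose that the run from $\mathbf x$ agrees with it. The other runs are odd in number. If they all had $Y=1+y$, the values of $Y$ would have sum 1. Hence one of them has $Y=y$, and the union bound gives (1). □

A stronger condition on the tables allows several findings.

**Lemma 3** *Suppose that every table either has $r_V\in\{1,2\}$ and $\Lambda_V=1$, or is zero-free with $\Lambda_V\le\Lambda$. For $t$ findings, (1) holds with $K=(1+\Lambda)^t$.*

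**Proof.** The deterministic rows of a table of the first kind are one or two points. They form an affine subspace, on which the table is an affine function. A uniformly random affine extension of this function is a fair bit at each other row. So the table can be simulated by drawing an affine function and applying it to the parents.

Condition on these independent draws $\omega$. The evidence becomes a system of at most $t$ affine equations in $\mathbf x$ and the zero-free variables after $V_i$. Gaussian elimination splits it into equations in $\mathbf x$ alone, and equations whose last variables are distinct zero-free variables. Each equation of the second kind holds with probability at least $1/(1+\Lambda)$, given everything before its last variable. Let $Q_\omega(\mathbf x)$ be the indicator that all equations of the first kind hold. Then

$$(1+\Lambda)^{-t}\,\mathbf E[Q_\omega(\mathbf x)]\le h_i(\mathbf x)\le \mathbf E[Q_\omega(\mathbf x)].$$

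As a product of at most $t$ affine forms, $Q_\omega$ is a linear function of $\phi$ over $\mathbb F_2$. Under the hypothesis of (1), $Q_\omega(\mathbf x)=1$ therefore implies $Q_\omega(\mathbf b_l)=1$ for some $l$. Taking expectations proves (1). □

### 3.3 The Sampling Algorithm

A *particle* is a pair $(\mathbf x,w)$ of a partial state and a positive weight. Algorithm 1 maintains a list of particles. It never evaluates $h_i$.

> **Input**: a $K$-subadditive network with evidence $\mathbf e$, and $0<\varepsilon\le1$
>
> Set $m\leftarrow\lceil 8Kn/\varepsilon^2\rceil$. Start with one empty particle of weight 1.
>
> **for** $i=1,\dots,n$ **do**
>
> 1. *Branch.* Replace each $(\mathbf x,w)$ by the particles $(\mathbf xb,\;w\Pr(V_i=b\mid\mathbf x))$, $b\in\{0,1\}$, that have positive weight. Mark all particles unprotected.
> 2. *Protect.* Make $m$ scans of the unprotected particles in order of nonincreasing weight. In each scan, protect a particle if its vector $\phi$ is outside the span of the vectors protected so far *in that scan*.
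> 3. *Thin.* Pair off the unprotected particles, leaving at most one unpaired. In each pair delete one particle, chosen by a fresh fair coin, and double the weight of the other.
>
> **Output**: the total weight $Z$ of the particles that agree with $\mathbf e$ and, if $Z>0$, one of these particles chosen in proportion to its weight

**Algorithm 1**: Sampling with Protected Bases

**Theorem 1** *Under the hypothesis of Lemma 2, or of Lemma 3 with $t$ fixed, Algorithm 1 performs both tasks of Definition 3 in time polynomial in the input size, $\Lambda$ and $1/\varepsilon$. In particular, this holds for one finding on every network that passes the $r\Lambda$-test, with $\Lambda=\max_V\Lambda_V$.*

**Proof.** *Time.* A round protects at most $mD$ particles. Branching at most doubles the list and thinning halves its unprotected part, so a round adds at most $(mD+1)/2$ particles. Each weight is a product of at most $n$ table entries and at most $n$ factors 2. The running time is therefore polynomial.

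*Estimation.* Let $Z_i=\sum w\,h_i(\mathbf x)$, summed over the list after round $i$. Then $Z_0=\Pr(\mathbf e)$ and $Z_n=Z$. Branching preserves this sum exactly, and thinning preserves its expectation.

Consider a particle $(\mathbf x,w)$ left unprotected in round $i$. In each scan, $\phi(\mathbf x)$ is a sum of vectors of particles that were protected in that scan and have weight at least $w$. By (1), $w\,h_i(\mathbf x)$ is at most $K$ times the contribution of those particles to the sum. Different scans protect disjoint sets of particles, so

$$w\,h_i(\mathbf x)\le \frac Km Z_{i-1}. \tag{2}$$

Thinning a pair with contributions $a$ and $b$ has variance $(a-b)^2\le a^2+b^2$. By (2), the conditional variance of $Z_i$ is at most $(K/m)Z_{i-1}^2$. Hence $\mathbf E[Z]=\Pr(\mathbf e)$ and

$$\mathbf E[Z^2]\le(1+K/m)^n\Pr(\mathbf e)^2\le(1+\varepsilon^2/4)\Pr(\mathbf e)^2 .$$

Chebyshev's inequality gives the required estimate. If $\Pr(\mathbf e)=0$, then $Z=0$ always.

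*Sampling.* Let $T$ be a set of full states that agree with $\mathbf e$, and let $W(T)\le Z$ be their final weight. Since thinning is unbiased, $\mathbf E[W(T)]=\Pr(T)$. The output lies in $T$ with probability $\mathbf E[W(T)/Z]$, where $0/0=0$. This differs from $\Pr(T\mid\mathbf e)$ by at most $\mathbf E|Z/\Pr(\mathbf e)-1|\le\varepsilon/2$.

The last assertion of the theorem follows from Lemma 1. □

## 4 Results

This section shows that neither the constant 2 nor the class of tables in Lemma 2 can be improved. It then determines the role of the clause width $k$.

**Theorem 2** *Fix integers $k\ge4$ and $r\ge0$, and a real $\Lambda\ge1$. Inference with one finding on $\mathcal B(k,r,\Lambda)$ is tractable if $r\Lambda\le2$ and hard if $r\Lambda>2$. When $\Lambda=1$, the same classification holds for every fixed number of findings.*

Tractability is Theorem 1. Hardness is proved in Appendices A.1 and A.2. Table 1 lists the cases.

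| Zeros per table | Tractable | Hard |
|---|---|---|
| 0 | every fixed $\Lambda$ [6] | never |
| 1 | $\Lambda\le2$ | $\Lambda>2$ |
| 2 | $\Lambda=1$ | $\Lambda>1$ |
| 3 or more | never | every $\Lambda$ |

Table 1: Complexity of Inference with One Finding

One may also ask about individual tables. Let $\mathcal L_0$ consist of five parity-stable tables: the fair root, NOT, XOR, the table $(0,\frac23)$, and the four-parent table $p(u)=\frac13\min(|u|,2)$, where $|u|$ counts the ones in $u$.

**Theorem 3** *Let $\mathcal L\supseteq\mathcal L_0$ be a finite set of tables. Inference with one finding on networks built from $\mathcal L$ is tractable if every table of $\mathcal L$ is zero-free or parity-stable. Otherwise it is hard.*

Tractability is again Theorem 1, and hardness is proved in Appendix A.2.

The width $k$ does not appear in the threshold of Theorem 2. It does determine when all evidence is consistent, and when rejection sampling works on shallow networks. Define the *depth* as the largest number of vertices on a directed path.

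**Theorem 4** *Fix $k\ge3$, $r\ge0$, $t\ge1$ and $\Lambda\ge1$.*

1. *If $r+t\le k$, then in every network of $\mathcal B(k,r,\Lambda)$ of depth $L$, all evidence on at most $t$ variables has $\Pr(\mathbf e)\ge(1+\Lambda)^{-tL}$. Rejection sampling is therefore polynomial when $L=O(\log n)$.*
2. *If $r+t>k$ and $r\ge3$, then deciding $\Pr(\mathbf e)>0$ for at most $t$ findings is* **NP**-*complete on $\mathcal B(k,r,1)$, even at depth $O(\log n)$.*

**Proof.** Part 2 is proved in Appendix A.3. For part 1, take a variable with a zero and list its parents in topological order. Let $n_j$ be the number of distinct length-$j$ prefixes of its deterministic rows. Since $1=n_0\le\dots\le n_{k-1}\le r$, at least $k-r\ge t$ indices $j$ have $n_j=n_{j-1}$. Call the corresponding parents *escapes*. Whatever values the earlier parents take, an escape has a value that rules out all deterministic rows.

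Put a token on each evidence variable and demand its observed value. Process the variables in reverse topological order. If the current variable holds a token and is zero-free, remove the token. If it holds a token and has a zero, move the token to an escape that holds none. Such an escape exists because there are at most $t-1$ other tokens. Demand that this escape take a value that rules out the deterministic rows of the current variable.

Each variable receives at most one demand, and the demanded value depends only on earlier variables. Each token follows a path, so there are at most $tL$ demands. If all earlier demands are met, a variable with a demand sees a row without zeros. It then meets its demand with probability at least $1/(1+\Lambda)$. Multiplying these bounds proves part 1. □

So the worst-case counterpart of $2^k/k$ is $k-t$. In [21], a $k$-test ratio below $0.005$ indicates an easy network, and a ratio above $0.2$ an intractable one. On $\mathcal B(k,r,\Lambda)$ with $r\ge1$ and one finding, the ratio for width $k$ is at most $rk/2^k$. The hard networks in $\mathcal B(12,1,2.1)$ and $\mathcal B(16,16,1)$ thus have ratio below $0.005$, while the tractable class $\mathcal B(4,2,1)$ has ratios approaching $0.5$. These are worst-case statements. They do not conflict with the rejection rates measured in [21].

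## 5 Conclusions

This paper combined a count of zeros and a local variance bound into one quantity, $r\Lambda$, and showed that the complexity of inference from one finding changes exactly at $r\Lambda=2$. The underlying property is parity-stability, which by Theorem 3 cannot be relaxed.

Earlier guarantees for networks with zeros are of other kinds. SampleSearch [9] avoids rejection by backtracking, which can take exponential time. Moitra [17] uses the Lovász local lemma to handle many findings in two-layer networks, under degree bounds. The closest results are the approximation schemes for #NFA [2] and for two-terminal reliability in acyclic graphs [1, 8], with their extension to #DNNF [16, 20]. The reliability results cover a positive finding in a noisy-OR network. These methods decompose the target event into unions and products of simpler events. The tables treated here need not be monotone, and two causes can cancel. Neither class contains the other, since deterministic OR is not parity-stable.

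Several ingredients have precedents. Branching on all values and then resampling part of the list is due to Fearnhead and Clifford [7]. Keeping disjoint bases and subsampling the rest comes from graph and code sparsification [18, 11], and (2) is a sensitivity bound in the sense of [14]. Vatsa and Eiers [20] obtain a second-moment bound of the same shape for a different estimator. Definition 4 is a probabilistic version of the closure of affine relations under $x+y+z$ [19]. Appendix A.2 adapts von Neumann's multiplexing [15] to tables with an absorbing state. Appendix A.3 uses the near-unanimity interpolation of Baker and Pixley [3]. The jump in Theorem 4 parallels the one for bounded-occurrence SAT [13].

Three cases remain open: several findings with $r=1$ and $1<\Lambda\le2$; width $k=3$ with $r=1$ and $\Lambda>2$; and variables with more than two states.

## A Appendix

### A.1 Hardness with Two or Three Zeros

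Let $\psi$ be a 3CNF with $\nu$ variables and $c$ clauses, each on three distinct variables. Every reduction below builds a network with fair roots $\mathbf U=(U_1,\dots,U_\nu)$ and a variable $Y$. It also gives a number $\mu\ge2^{-\mathrm{poly}(|\psi|)}$ such that

$$\Pr(Y=1,\ \mathbf U\text{ falsifies }\psi)\le\frac{\mu}{100},\qquad \Pr(Y=1)\ge\mu\ \text{ if $\psi$ is satisfiable}. \tag{3}$$

An estimate of $\Pr(Y=1)$ within a factor 2 then decides satisfiability. If $\psi$ is satisfiable, a sampler within distance $\frac12$ of the posterior finds a satisfying assignment with probability above $0.4$. Both conclusions survive an additive error $\mu/100$ in (3). A randomized construction that achieves (3) with probability $0.9$ also suffices, because $\mathbf{NP}\subseteq\mathbf{BPP}$ implies $\mathbf{NP}=\mathbf{RP}$ [12].

*Padding.* When $r\ge1$, it is enough to use at most $k-1$ parents. To see this, add a chain of layers of $k-1$ variables, beginning with fair roots. Each later variable has the whole previous layer as parents. It is 0 on the all-zero row and fair on the others. After $M$ layers, the last layer is nonzero with probability $(1-2^{1-k})^M$, which is below $\mu/100$ for a polynomial $M$.

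Give each non-root its missing parents from the last layer. It uses its old table when they are all 0 and is fair otherwise. No $r_V$ or $\Lambda_V$ increases, and the probabilities in (3) change by at most $\mu/100$.

*The case $r\ge3$.* This is a variant of Cooper's reduction [4]. Write $\psi$ as a balanced tree of two-input AND and OR gates on literals. Give each gate a variable that is 0 on the rows where the gate is false and fair on the others. Each table has at most three zeros. The output $Y$ can be 1 exactly when $\mathbf U$ satisfies $\psi$. So (3) holds with $\mu=2^{-n}$, where $n$ counts the variables before padding.

*The case $r=2$, $\Lambda>1$.* Fix a rational $\delta\in[1/(1+\Lambda),\frac12)$. For each clause create a variable $C_j$ that is 0 if the clause is false and fair otherwise. Add a chain $W_0,\dots,W_{cM}=Y$, where $W_0$ is a fair root. The parents of $W_i$ are $W_{i-1}$ and one $C_j$, with each $C_j$ used $M$ times. The table of $W_i$ is $(0,\delta,0,1-\delta)$.

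If $\psi$ is satisfiable, then $\Pr(Y=1)\ge\mu:=2^{-\nu-c-1}(1-\delta)^{cM}$. Given a falsifying assignment, some $C_j$ is 0, so $Y=1$ has probability at most $(1-\delta)^{cM}(\delta/(1-\delta))^M$. Thus (3) holds for some $M=O(\nu+c)$.

### A.2 Hardness with One Zero

A *superadditive gadget* is a fixed subnetwork with two inputs whose output has conditional law $(0,\alpha,\beta,\gamma)$ with $\gamma>\alpha+\beta$. An *amplifier* is a table $p(u)=a\min(|u|,2)$ with $d$ parents, where $1/d<a\le\frac12$.

**Lemma 4** *Fix a superadditive gadget and an amplifier. A randomized polynomial-time reduction achieves (3) with probability $0.9$ for all large $\psi$. It uses only these two components, fair roots, and the tables $(0,\frac23)$ and $(\frac23,0)$.*

**Proof.** Each truth value is represented by a *bundle* of $N$ variables, where $N$ is the least power of $d$ with $N\ge|\psi|^2$. The *density* of a bundle is its fraction of ones. A false bundle will die out, and a true bundle will survive.

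*Step 1: a bistable map.* Suppose that the inputs are independent bits of mean $x$. The output means of the amplifier and the gadget are the increasing polynomials

$$A(x)=dax+O(x^3),\qquad G(x)=(\alpha+\beta)x+\kappa x^2,$$

where $\kappa=\gamma-\alpha-\beta>0$. Let $F_\theta=(1-\theta)A+\theta G$. Since $da>1>\alpha+\beta$, some $\theta_0\in(0,1)$ has $F'_{\theta_0}(0)=1$. Moreover,

$$F_\theta(x)/x=F'_\theta(0)+\theta\kappa x+O(x^2).$$

So there is $x_0\in(0,1)$ such that this polynomial is strictly increasing on $[0,x_0]$ for all $\theta\in[\theta_0,1]$. For $\theta=\theta_0$ it exceeds 1 at $x_0/3$. Fix a rational $\theta>\theta_0$ for which it still does, and put $F=F_\theta$.

Then $F'(0)<1$. Since $F(1)\le1$, there are fixed points $\lambda,s$ with $0<3\lambda<s\le1$ such that $F(x)<x$ on $(0,\lambda)$ and $F(x)>x$ on $(\lambda,s)$. As $F$ is increasing, its iterates converge to 0 uniformly on compact subsets of $[0,\lambda)$, and to $s$ uniformly on compact subsets of $(\lambda,s]$.

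*Step 2: layers.* New bundles are made in three ways. The wiring choices are independent for each new variable.

- In a *restoring layer*, each variable is the output of a fresh gadget with probability $\theta$, and an amplifier otherwise. Its inputs are a uniformly random tuple of distinct members of a bundle of density $x$. The *nominal density* of the new layer is $F(x)$.
- In a *damping layer*, each variable has table $(0,\frac23)$ and a uniformly random parent from one bundle, or from the union of two. The nominal density is $2x/3$ or $(x+y)/3$.
- In a *literal layer*, each variable is a child of one root $U_i$. It is 0 if the literal is false, and is 1 with probability $\frac23$ if the literal is true. The nominal density is 0 or $\frac23$.

Until Step 5, probabilities are taken over both the wiring and the network, with $\mathbf U$ fixed. Given the earlier layers, the variables of a new layer are independent. Their mean is within $O(1/N)$ of the nominal density. By Hoeffding's inequality, for any constant $\xi>0$, the density *deviates* from the nominal one by more than $\xi$ with probability $e^{-\Omega(N)}$.

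*Step 3: gates.* For a small constant $\tau$, let a density at most $\tau$ mean false, and a density within $\tau$ of $s$ mean true. First consider input densities of exactly 0 or $s$.

- For OR, apply one damping layer to the union of the two bundles. With zero, one or two true inputs, the nominal density is $0$, $s/3$ or $2s/3$. The last two values lie in $(\lambda,s)$.
- For AND, continue damping until the middle value first falls below $\lambda$. The top value then lies in $[4\lambda/3,2\lambda)\subset(\lambda,s)$.
- For a literal, damp its layer until the true value is first below $s$. That value then lies in $[2s/3,s)\subset(\lambda,s)$.

Choose $\tau$ so small that all inputs meaning true or false lead to a compact subset of $[0,\lambda)$ when the result is false, and of $(\lambda,s)$ when it is true. Require also that $\tau<\lambda$ and $\rho:=F'(0)+d^2\tau<1$. A constant number of restoring layers now brings the nominal density within $\tau/2$ of 0 or $s$, respectively.

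By uniform continuity, if $\xi$ is small enough, every gate is correct whenever none of its layers deviates. We evaluate $\psi$ with $O(|\psi|)$ such gates.

*Step 4: extinction.* Append $N$ restoring layers to the output bundle. Take $\xi$ smaller than both $\tau-F(\tau)$ and $F(s-\tau)-(s-\tau)$. If no layer deviates, a true output keeps density at least $s-\tau$, and a false output keeps density at most $\tau$.

In a restoring layer with input density $x$, a given input is 1 with probability $x$. Two given inputs of the same variable are both 1 with probability at most $x^2$. The expected new density is therefore at most $F'(0)x+d^2x^2$, which is at most $\rho x$ when $x\le\tau$. A nonzero density is at least $1/N$. So the probability that all these densities stay at most $\tau$ and the last one is nonzero is at most $N\rho^N$.

Call the last bundle *wrong* if it is nonzero while $\mathbf U$ falsifies $\psi$, or zero while $\mathbf U$ satisfies $\psi$. By a union bound over the layers, it is wrong with probability at most $\eta=e^{-\Omega(N)}$ for every value of $\mathbf U$.

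*Step 5: the finding.* Feed the last bundle into a complete $d$-ary tree of amplifiers with output $Y$. A zero bundle gives $Y=0$. A nonzero bundle gives $Y=1$ with probability at least $a^{\log_dN}\ge1/N$.

Apply Markov's inequality over the wiring twice: to the probability of a wrong bundle for uniform $\mathbf U$, and to that for one fixed satisfying assignment, if there is one. With probability at least $0.9$, both are at most $20\eta$. Since $N\ge\nu^2$, (3) then holds with $\mu=2^{-\nu}/(2N)$ for all large $\psi$. □

**Proof of Theorem 2, hardness.** Only the case $r=1$, $\Lambda>2$ remains. Fix a rational $\delta\in[1/(1+\Lambda),\frac13)$. The single table $(0,\delta,\delta,1-\delta)$ is a superadditive gadget. The choice $d=3$, $a=(1-\delta)/2$ gives an amplifier. Every table used in Lemma 4 then has at most three parents, at most one zero, and $\Lambda_V\le\Lambda$. Padding completes the proof. □

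**Proof of Theorem 3, hardness.** Let $p\in\mathcal L$ have a zero and fail to be parity-stable. Negating parents or the output preserves both properties, so we may assume $p(0)=0$.

We claim that $(0,p(u),p(v),p(u+v))\notin P_4$ for some rows $u,v$. Suppose not, and take any four rows with $u_1+u_2=u_3+u_4=w$. Draw a bit $b$ of mean $p(w)$. From the coupling for the rows $0,u_1,u_2,w$, conditioned on $b$, draw bits for $u_1,u_2$ with sum $b$. Do the same for $u_3,u_4$. The four bits have the correct means and sum 0, so $p$ would be parity-stable. This proves the claim.

By Jeroslow's theorem, the vector in the claim is at distance less than 1 from an odd vertex. That vertex must have the form $(0,b_1,b_2,b_3)$. Given inputs $X,X'$, use XOR and NOT to feed the row $Xu+X'v$ into $p$ and to add $b_1X+b_2X'$ to the result. These two tables also supply the required copies and constants. Since $b_3=1+b_1+b_2$, the resulting gadget has law $(0,\alpha,\beta,\gamma)$ with

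$$\alpha=|p(u)-b_1|,\qquad \beta=|p(v)-b_2|,\qquad \gamma=1-|p(u+v)-b_3|.$$

The distance bound says that $\gamma>\alpha+\beta$. The set $\mathcal L_0$ contains an amplifier with $d=4$ and $a=\frac13$, and NOT turns $(0,\frac23)$ into $(\frac23,0)$. Lemma 4 applies. □

### A.3 Hardness above the Width Threshold

**Proof of Theorem 4, part 2.** A state of positive probability that agrees with $\mathbf e$ is a certificate, so the problem is in **NP**.

Put $t'=\max(1,k+1-r)$ and $d=k-t'$. Then $t'\le t$, $d\ge2$ and $d+1\le r$. Create $t'-1$ fair roots and observe them all to be 0. Every variable $N_T$ below has these roots as additional parents, and is fair unless they are all 0. We describe its table on its other $d$ parents in that case.

Take $d$ more fair roots $\mathbf R$. For every $T\subseteq\{0,1\}^d$ we construct a variable $N_T$ that is certainly 0 when $\mathbf R\in T$.

- If $|T|\le d+1$, the parents of $N_T$ are $\mathbf R$. It is 0 on the rows in $T$ and fair elsewhere.
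- Otherwise choose distinct $a_1,\dots,a_d\in T$. The parents of $N_T$ are the $d$ variables $N_{T\setminus\{a_j\}}$. It is 0 on the $d+1$ rows with at most one 1, and fair elsewhere.

In the second case, if $\mathbf R\in T$, then $\mathbf R$ lies in all but at most one of the sets $T\setminus\{a_j\}$. By induction at most one parent is 1, so $N_T=0$.

Hence $N_{\{0,1\}^d}$ is identically 0 given the observations. The construction has constant size, and each non-root has exactly $k-1$ parents and at most $r$ zeros.

Now take the network for $r\ge3$ from Appendix A.1, before padding. It has logarithmic depth. Fill its missing parents with copies of this constant variable, making a row fair whenever one of the copies is 1. Add the finding $Y=1$. The network lies in $\mathcal B(k,r,1)$, and its $t'$ findings have positive probability exactly when $\psi$ is satisfiable. □
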